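# Bits and Disclosure in Heterogeneous Federated Bandits, from Few Agents to Many

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heterogeneous federated bandit, $N$ agents seek the arm whose local means have the largest average. Zhang et al. [2025] state a cost of $O(\sqrt{N\ln T}/\Delta)$ bits per arm of gap $\Delta$ and leave the lower bound open. We show that the problem is governed by

$$\rho(\Delta)=\Delta\sqrt{1+\frac{N}{\ln T}},\qquad \Phi(\Delta)=\frac{N-1}{2}\log_2\Big(1+\frac1{\rho(\Delta)^2}\Big).$$

Our finite-time lower bounds assume worst-case individual regret at most $T^{2/3}$, gaps between $T^{-1/40}$ and a small constant, and a bound on the number of arms. Under an explicit prior, an observer of the messages and shared randomness can recover the agents' local means to average error $O(\rho(\Delta))$. If message timing carries no information, each suboptimal arm costs $\Omega(\Phi(\Delta))$ bits. An elimination algorithm with shared randomness matches this for all $N\le T$ when some agent is adjacent to all others. For two arms and $N=\lceil\ln T/\Delta^2\rceil$, the order $\sqrt{N\ln T}/\Delta$ is necessary even if timing is free. Finally, for two arms with i.i.d. local means on the complete graph, we find the exact unavoidable disclosure when $N\asymp\ln T/\Delta^2$ and $\Delta=T^{-o(1)}$ tends to zero.

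## 1 Introduction

In the federated multi-armed bandit (FMAB) problem, each agent samples its own version of every arm and is judged by the network-wide mean of the arms it pulls [Shi and Shen, 2021, Zhu et al., 2021]. No agent can succeed alone. Bandwidth and privacy both give reasons to communicate as little as possible.

The EpoInc-SE algorithm of Zhang et al. [2025] has stated individual regret $O(\sum_i \ln T/(N\Delta_i))$ and stated cost $O(\sum_i\sqrt{N\ln T}/\Delta_i)$ bits. Their Remark 2 asks for a lower bound. For fixed $N$, doubling epochs already make the number of rounds independent of $T$ [Réda et al., 2022]. We ask how the cost depends jointly on $N$, $T$ and the gaps, and how much the messages must reveal.

Put $x=\sqrt{\ln T/N}/\Delta$, so that the EpoInc-SE bound is $Nx$ bits per arm. For $N\ge\ln T$, our rate $\Phi$ has order $N\log(1+x^2)$. The two agree at $x\asymp1$ and nowhere else.

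**Table 1:** Bits per suboptimal arm, up to constants. The last column is optimal under the conditions of Corollary 1(i).

| Number of agents | EpoInc-SE, as stated | This paper |
|---|---|---|
| $N\le\ln T$ | $\sqrt{N\ln T}/\Delta$ | $N\log(1/\Delta)$ |
| $\ln T\le N\le\ln T/\Delta^2$ | $\sqrt{N\ln T}/\Delta$ | $N\log\big(1+\frac{\ln T}{N\Delta^2}\big)$ |
| $N\ge\ln T/\Delta^2$ | $\sqrt{N\ln T}/\Delta$ | $\ln T/\Delta^2$ |

**Related Works.** For agents with separate links to a server, Wang et al. [2020] prove an $\Omega(N)$ communication bound for homogeneous regret minimization. Karpov and Zhang [2023] prove $\Omega(NK)$ bits for heterogeneous best-arm identification with $K$ arms and no promise on the gaps. Neither bound depends on the gaps or the horizon. Karpov and Zhang [2024] bound the number of rounds. Viola [2015] and Woodruff and Zhang [2012] study multiparty addition and gap majority at constant error probability. Our bounds come from the polynomially small error probability that low regret forces.

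Zhou and Chowdhury [2023] exhibit leakage in a particular federated bandit algorithm. Feigenbaum et al. [2010] quantify the leakage of deterministic two-party comparison. Our disclosure results cover all low-regret algorithms, including randomized and event-triggered ones.

Our proofs use the standard product structure of transcripts [Bar-Yossef et al., 2004] and the blocking argument of Montgomery-Smith [1990]. A factor like the one in $\rho$ appears in the moment comparison of Latała and Nayar [2020]. Lemma 5 is a high-probability relative of distributed data-processing inequalities [Shamir, 2014, Braverman et al., 2016].

**Contribution.**

(1) **Reconstruction.** Under Assumption 1 and an explicit prior, every admissible algorithm reveals the local means to average error $O(\rho)$ (Theorem 2).

(2) **Optimal bit cost.** Under the same assumption, scheduled admissible algorithms need $\Omega(\sum_i\Phi(\Delta_i))$ bits (Theorem 3). Corollary 1 gives graphs and parameter ranges on which this is tight, with leading constant $1$ as $\rho\to0$.

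(3) **Exact disclosure.** Consider two arms, i.i.d. local means of variance $\sigma^2$, and $2\ln T/(N\Delta^2)\to\kappa$ with $\Delta=T^{-o(1)}\to0$. On the complete graph, the supremum of the mean squared error that low-regret algorithms can leave to the observer is $(\sigma^{-2}+\kappa)^{-1}$ (Theorem 4).

Section 2 sets up the model, Section 3 gives the algorithm, and Section 4 states the results. Complete proofs are in the appendices.

## 2 Problem Formulation

**Communication Model.** There are $N\ge2$ agents on a known connected undirected graph $\mathcal G$ of diameter $D$. They have private randomness and a shared random variable $U$. In each slot, an agent pulls an arm and may then broadcast a nonempty binary string to its neighbors. The *transcript* $Y$ consists of $U$ and all messages, with their senders and times.

**System Model.** There are $K\ge2$ arms and $T\ge3$ slots. Write $L=\ln T$. Pulls of arm $i$ by agent $j$ give i.i.d. rewards in $[0,1]$ with mean $\mu_{i,j}$, independently across arms and agents. Let $\boldsymbol\mu_i=(\mu_{i,j})_{j\le N}$, $\mu_i=\frac1N\sum_j\mu_{i,j}$ and $\Delta_i=\max_{i'}\mu_{i'}-\mu_i$.

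**Individual regret.** If agent $j$ pulls $A_j(t)$ in slot $t$, its regret is $R_j(T)=\sum_t\Delta_{A_j(t)}$. Group regret is the sum over agents. An algorithm is *admissible* if $\mathbb E[R_1(T)]\le T^{2/3}$ on every Bernoulli instance. This is a weak requirement. By Cauchy–Schwarz, an agent that pulls each suboptimal arm at most $B/\Delta_i^2$ times in expectation has regret at most $\sqrt{BKT}$.

**Communication cost.** $C(T)$ is the total length of all messages, with each broadcast counted once. An algorithm is *scheduled* if $U$ and the messages of earlier slots determine who speaks in the current slot, and a prefix-free code for each speaker. Silence then carries no information. Given $U$, the concatenated messages form a prefix-free encoding of $Y$. So under any prior on instances, with entropy in bits,

$$H(Y\mid U)\le\mathbb E[C(T)].\tag{1}$$

**Hard instances.** For target gaps $\gamma=(\gamma_2,\dots,\gamma_K)$, let $\mathcal I(\gamma)$ be the set of Bernoulli instances in which arm 1 is optimal and $\gamma_i\le\Delta_i\le3\gamma_i$ for $i\ge2$. Under the prior $Q$, all $\mu_{1,j}$ equal $\frac12$, and the other $\mu_{i,j}$ are independent and uniform on $[\frac14-2\gamma_i,\frac34-2\gamma_i]$. Let $\nu$ be $Q$ conditioned on $\mathcal I(\gamma)$.

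**Assumption 1.** For all $i\ge2$, $T^{-1/40}\le\gamma_i\le2^{-23}$. In addition, $\prod_i\gamma_i\ge T^{-1/40}$ or $N\min_i\gamma_i^2\ge\ln K$.

The second sentence is automatic for two arms. We have not optimized the constants.

## 3 TreeRef-SE: A Matching Algorithm

### 3.1 Key Ideas and Algorithm Structure

The algorithm combines successive elimination [Even-Dar et al., 2006], differential messages [Shi et al., 2021, Zhang et al., 2025], and random rounding and agent sampling [Suresh et al., 2017]. Unbiased rounding errors cancel across agents, so a local grid of width about $\rho(\Delta)$ resolves a global gap $\Delta$.

Fix a rooted spanning tree of depth $h$. Let $\mathcal T_j$ be the subtree at $j$, and put

$$\Gamma=\frac1{N-1}\sum_{j\ne\text{root}}\log_2|\mathcal T_j|.$$

### 3.2 Refinement and Elimination

**Algorithm 1: TreeRef-SE** (integer parameter $b\ge1$)

Set $\lambda=\lceil L/N\rceil$, $\omega=\min\{1,\sqrt{L/N}\}$, $\mathcal S=\{1,\dots,K\}$ and $q_{i,j}=0$. While $|\mathcal S|>1$, run epochs $r=0,1,\dots$ with $s_r=2^{-br}$ and reference arm $a=\min\mathcal S$.

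1. Agent $j$ pulls every arm in $\mathcal S$ exactly $n_r=\lambda s_r^{-2}$ times. Let $\hat d_{i,j}$ be this epoch's empirical mean of arm $i$ minus that of arm $a$.
2. It computes all predictions $p_{i,j}=q_{i,j}-q_{a,j}$. It rounds $(\hat d_{i,j}-p_{i,j})/s_r$ to an adjacent integer $k_{i,j}$, independently and without bias, and sets $q_{i,j}=p_{i,j}+s_rk_{i,j}$.
3. For each $i\in\mathcal S\setminus\{a\}$, each non-root agent $j$ sends $\sum_{l\in\mathcal T_j}k_{i,l}$. Messages move up one level per slot.
4. The root updates $\bar q_i=\frac1N\sum_jq_{i,j}$ and removes each $i$ with $\bar q_i<\max_{i'\in\mathcal S}\bar q_{i'}-8\omega s_r$. Its decisions move down the tree, using one bit per arm that was active.

Steps 3 and 4 take $2h$ slots, during which everyone pulls $a$. The last remaining arm is pulled until time $T$.

In step 3, agent $j$ sets $w_j=b+\lceil\log_2|\mathcal T_j|\rceil$. It encodes an integer $k$ by its sign, the $w_j$ low bits of $|k|$, and the Elias gamma code of $1+\lfloor|k|/2^{w_j}\rfloor$. The length is at most

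$$w_j+2+2\log_2(1+|k|/2^{w_j}).\tag{2}$$

### 3.3 Screening with Many Agents

If the root is adjacent to every other agent, we use the star as the tree and add an initial phase. Each agent pulls each arm once and rounds the reward to a bit without bias. Then rounds $l=1,2,\dots$ run while $m_l=\lceil L\rceil4^l\le N$ and $|\mathcal S|>1$.

In round $l$, shared randomness draws $m_l$ agents uniformly with replacement, and they send their bits for the active arms. The root removes each arm whose sample average is more than $6\cdot2^{-l}$ below the largest, and broadcasts its decisions. A round takes two slots, spent pulling an active arm. Algorithm 1 then runs on the survivors.

## 4 Analysis

The main tool says that if a product measure rarely crosses a hyperplane, then its mass near that hyperplane lies near a single point. Write $\bar x=\frac1N\sum_jx_j$.

**Lemma 1 (Localization).** *Let $\pi$ be a product probability measure on $\mathbb R^N$. Let $a\in\mathbb R$, $s>0$ and $m\in\{1,\dots,N\}$. There is $z\in\mathbb Q^N$ such that*

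$$\pi\Big(\bar x\ge a,\ \tfrac1N\|x-z\|_1>6s\sqrt{N/m}\Big)\le\sqrt{e^{3m}\,\pi(\bar x\ge a+s)}.$$

**Proof Sketch of Lemma 1.** Take two independent samples and choose each coordinate from one of them at random. The hybrid has law $\pi$. If the samples are far apart and both have average at least $a$, the hybrid has average at least $a+s$ with probability at least $e^{-3m}$.

### 4.1 Upper Bound

**Theorem 1 (Regret and communication).** *Let $N,K\le T$. TreeRef-SE is scheduled, and with or without screening every agent has*

$$\mathbb E[R_j(T)]=O\Big(h+\sum_{i:\Delta_i>0}\Big(\frac{4^b\ln T}{N\Delta_i}+\Delta_i\Big)\Big).$$

*Its worst-case individual regret is $O(2^b\sqrt{KTL/N}+K+h)$. If the optimal arm is unique, then:*

*(i) Without screening, on any connected graph,*

$$\mathbb E[C(T)]\le\Big(1+\frac{\Gamma+O(1)}b\Big)\sum_{i:\Delta_i>0}\Phi(\Delta_i)+O\big(NK(b+\Gamma)\big).$$

*(ii) If the root is adjacent to all other agents, screening with $b=1$ gives $\mathbb E[C(T)]=O(\sum_{i:\Delta_i>0}\Phi(\Delta_i))$.*

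**Proof Sketch of Theorem 1.** Arm $i$ lasts about $b^{-1}\log_2(1/\rho(\Delta_i))$ epochs, each costing $(N-1)(b+\Gamma+O(1))$ bits. Screening removes the arms for which one bit from every agent would already be too much.

### 4.2 Lower Bounds

**Theorem 2 (Reconstruction).** *Under Assumption 1, consider any admissible algorithm, scheduled or not, on any graph. For each $i\ge2$ there is an estimator $\hat{\boldsymbol\mu}_i(Y)$ such that*

$$\mathbb P_\nu\Big(\tfrac1N\|\hat{\boldsymbol\mu}_i(Y)-\boldsymbol\mu_i\|_1\le140\,\rho(\gamma_i)\Big)\ge1-T^{-1/20}.$$

**Proof Sketch of Theorem 2.** Under $Q$, the posterior of $\boldsymbol\mu_i$ is a product measure. When agent 1 favors arm 1, this posterior must give polynomially small mass to arm $i$ being clearly better. Lemma 1 then localizes it.

**Theorem 3 (Lower communication cost).** *Under Assumption 1, consider any admissible algorithm on any graph. The implied constants below are absolute.*

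*(i) If it is scheduled, $\mathbb E_\nu[C(T)]\ge\sum_{i\ge2}\big[(1-T^{-1/20})\Phi(\gamma_i)-14(N-1)\big]_+$.*

*(ii) If it is scheduled, $\mathbb E_\nu[C(T)]=\Omega(\sum_{i\ge2}\Phi(\gamma_i))$.*

*(iii) Let $K=2$ and $N\ge\ln T/\gamma_2^2$. Whether or not the algorithm is scheduled, the expected number of agents that ever speak under $\nu$ is $\Omega(\ln T/\gamma_2^2)$.*

**Proof Sketch of Theorem 3.** Part (i) follows from Theorem 2 and a volume estimate. For arms with larger $\rho$, two opposite tilts of $Q$ show that the posterior means must move substantially. This costs bits, and an agent that rarely speaks cannot move its own posterior much.

**Remark 1.** At $N=\lceil\ln T/\gamma_2^2\rceil$, part (iii) gives $\Omega(\sqrt{N\ln T}/\gamma_2)$ bits. So the expression of Zhang et al. [2025] cannot be improved uniformly in $N$, even by event-triggered protocols.

Let $C^\star$ be the infimum of $\sup_{\mathcal I(\gamma)}\mathbb E[C(T)]$ over admissible scheduled algorithms. A graph has *$(\alpha,\beta)$-growth*, for $\alpha,\beta>0$, if every ball of integer radius $1\le r\le D$ has at least $\alpha r^{1+\beta}$ vertices. Square grids, hypercubes and bounded-degree expander families are examples.

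**Corollary 1.** *Let Assumption 1 hold, with $N\le T$, $K,D\le T^{1/4}$ and $T$ sufficiently large.*

*(i) If some agent is adjacent to all others, $C^\star=\Theta(\sum_i\Phi(\gamma_i))$.*

*(ii) The same holds on graphs with fixed $(\alpha,\beta)$-growth, provided $N\le\ln T/\gamma_i^2$ for all $i$.*

*(iii) On either class of graphs, $C^\star=(1+o(1))\sum_i\Phi(\gamma_i)$ as $\max_i\rho(\gamma_i)\to0$.*

### 4.3 Exact Disclosure

Let $K=2$ and $T\to\infty$, with

$$\Delta\to0,\qquad\ln(1/\Delta)=o(\ln T),\qquad\frac{2\ln T}{N\Delta^2}\to\kappa\in(0,\infty).$$

Draw the $\mu_{2,j}$ independently from a fixed distribution on $[0,1]$ with mean $a$ and variance $\sigma^2>0$. Set $\mu_{1,j}=a+\Delta$ and use Bernoulli rewards. The observer's least error is

$$\mathrm{mmse}=\frac1N\sum_j\mathbb E\big[\mathrm{Var}(\mu_{2,j}\mid Y)\big].$$

**Theorem 4 (Exact disclosure).** *In this setting, let $v^\star=(\sigma^{-2}+\kappa)^{-1}$.*

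*(i) Suppose $\mathbb E[R_1(T)]\le B_T/\Delta'$ on every two-armed Bernoulli instance of gap $\Delta'>0$, where $B_T=T^{o(1)}$. Then $\limsup\mathrm{mmse}\le v^\star$. The graph is arbitrary and the algorithm need not be scheduled.*

*(ii) For each $v<v^\star$ there is a scheduled algorithm on the complete graph, tuned to $\Delta$ and $\sigma^2$, with $\liminf\mathrm{mmse}\ge v$. Its individual regret is $O_{v,\sigma,\kappa}(1+\ln T/(N\Delta'))$ on every two-armed instance of gap $\Delta'$.*

**Proof Sketch of Theorem 4.** For (i), we estimate the probability of a wrong decision in two ways, through the prior and through the product posterior. Comparing the exponents gives $v^\star$. For (ii), a random subset of agents reports, and with high probability the rest never speak.

**Remark 2.** The value $v^\star$ is the error of the best linear estimator from $\kappa$ observations with unit noise variance. Also, $\kappa$ is the number of pulls per agent corresponding to the Gaussian regret constant in Theorem 3 of Zhang et al. [2025]. In this sense, a protocol must disclose as much as those raw samples would. Theorems 2, 3 and 4(i) use no property of Bernoulli rewards, and they hold equally if the rewards are noiseless.

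## 5 Conclusion

Within the stated ranges, one scale $\rho$ controls both the bits that federated agents must send and the accuracy to which their means can be reconstructed. The rate $\sqrt{N\ln T}/\Delta$ has the optimal order at $N\asymp\ln T/\Delta^2$ and can be improved on both sides of that point.

## A Appendix / Spanning Trees

**Lemma 2.** *A graph with $(\alpha,\beta)$-growth has a rooted spanning tree with $h\le4D$ and $\Gamma=O_{\alpha,\beta}(1)$.*

*Proof.* We use a standard hierarchy of nets. Let $k^*=\lceil\log_2D\rceil$, and let $F_{k^*}$ be a single root. For $k=k^*-1,\dots,-1$, take a maximal set $Z_k$ with pairwise distances greater than $2^k$. Form $F_k$ by joining $Z_k$ to $F_{k+1}$ along a breadth-first forest grown from $F_{k+1}$.

Every vertex is within distance $2^k$ of $F_k$. So step $k$ adds at most $2^{k+1}$ breadth-first layers, and $F_{-1}$ is a spanning tree of depth at most $4D$.

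A layer has $u\le|Z_k|$ vertices, whose final subtrees are disjoint. By concavity, it contributes to $\sum_j\log_2|\mathcal T_j|$ at most

$$u\log_2(N/u)\le O_\beta(N)\,(u/N)^{(1+\beta/2)/(1+\beta)}.$$

For $k\ge1$, the balls of radius $2^{k-1}$ about $Z_k$ are disjoint, so $u/N\le\alpha^{-1}2^{-(k-1)(1+\beta)}$. Step $k$ therefore contributes $O_{\alpha,\beta}(N2^{-k\beta/2})$. The steps $k\le0$ contribute $O(N)$. Summing over $k$ finishes the proof. ∎

## B Appendix / Preliminaries

Let $G$ be the event that agent 1 pulls arm 1 more than $T/2$ times, and let $Z=(Y,\mathbf 1_G)$.

**Lemma 3.** *If the agents' vectors of local means are independent under the prior, they are independent given $Z$.*

*Proof.* Fix $U$, one of the countably many message histories, and a value of $\mathbf 1_G$. This outcome occurs exactly when each agent, fed the prescribed incoming messages, produces the prescribed messages and silences, and agent 1 also produces the prescribed $\mathbf 1_G$. Each condition involves only one agent's rewards and private randomness. The likelihood thus factors over agents, and so does the posterior. ∎

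**Lemma 4 (Kolmogorov; Stout [1974], Theorem 5.2.2).** *For each $\epsilon>0$ there are $x_0,c>0$ with the following property. If the $\xi_j$ are independent and centered, $|\xi_j|\le1$, $s^2=\sum_j\mathrm{Var}\,\xi_j$ and $x_0\le x\le cs$, then $\mathbb P(\sum_j\xi_j>xs)\ge e^{-(1+\epsilon)x^2/2}$.*

**Consequences of Assumption 1.** Put $\tau=T^{-1/40}$. Then $\tau\le2^{-23}$ and $L>600$. For an admissible algorithm, Markov's inequality and $2T^{-1/3}/\tau\le\tau^{12}/2$ give

$$\mathbb P(G)\le\tau^{12}/2\ \text{ if }\Delta_1\ge\tau,\qquad\mathbb P(G^c)\le\tau^{12}/2\ \text{ on }\mathcal I(\gamma).\tag{3}$$

Under $Q$, the event $\mathcal I(\gamma)$ is the intersection of the independent events $E_i=\{|\mu_i-\frac12+2\gamma_i|\le\gamma_i\}$. So the rows $\boldsymbol\mu_i$ remain independent under $\nu$.

The $Q$-density of $\mu_i$ is symmetric and unimodal on an interval of length $\frac12$, whence $Q(E_i)\ge4\gamma_i$. Hoeffding's inequality gives $Q(E_i^c)\le2e^{-8N\gamma_i^2}$. Either alternative in Assumption 1 therefore gives $Q(\mathcal I(\gamma))\ge\tau$. For every event $A$,

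$$\mathbb P_\nu(A)\le\tau^{-1}\,\mathbb P_Q(A\cap\mathcal I(\gamma)),\tag{4}$$

and the same holds conditionally on $U$.

## C Appendix / Proofs

### C.1 Proof of Lemma 1

Let $\varepsilon_j$ be independent uniform signs. We first show that for every $v\in\mathbb R^N$,

$$\mathbb P\Big(\sum_j\varepsilon_jv_j\ge\|v\|_1\sqrt{m/(8N)}\Big)\ge e^{-3m}.\tag{5}$$

Split the coordinates into $m$ blocks of size at most $2N/m$. A block sum $S_B$ has $\mathbb ES_B^2=\|v_B\|_2^2$ and $\mathbb ES_B^4\le3\|v_B\|_2^4$. By Paley–Zygmund and symmetry, with probability at least $3/32>e^{-3}$,

$$S_B\ge\tfrac12\|v_B\|_2\ge\|v_B\|_1\sqrt{m/(8N)}.$$

The blocks are independent, which proves (5).

Now draw $X,X'$ independently from $\pi$, and set

$$W_j=\tfrac12(X_j+X_j')+\tfrac12\varepsilon_j(X_j-X_j').$$

Since $\pi$ is a product measure, $W\sim\pi$. Let $\mathcal H=\{x:\bar x\ge a\}$ and $R=Ns\sqrt{32N/m}$. If $X,X'\in\mathcal H$ and $\|X-X'\|_1>R$, then (5) gives $\bar W\ge a+s$ with conditional probability at least $e^{-3m}$. Hence

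$$\int_{\mathcal H}\pi(x\in\mathcal H,\ \|x-z\|_1>R)\,\pi(dz)\le e^{3m}\pi(\bar x\ge a+s)=:\eta^2.$$

If $\pi(\mathcal H)\le\eta$, any $z$ works. Otherwise the integrand is at most $\eta$ for some $z$. Since $\sqrt{32}<6$, we can replace this $z$ by a nearby rational point. ∎

### C.2 Proof of Theorem 1

The active sets determine the timetable and the codes. They can be read from the transcript, so the algorithm is scheduled.

**Bound the estimation errors.** After step 2 of epoch $r$, let $e^r_{i,j}=q_{i,j}-(\mu_{i,j}-\mu_{a,j})$. This is zero for $i=a$. Otherwise it is a sampling error plus a rounding error. Condition on the past.

- The average sampling error exceeds $t$ with probability at most $e^{-Nn_rt^2}$, by Hoeffding's inequality. The same holds after any fixed change of signs across agents. Since $N\lambda\omega^2\ge L$, its absolute value exceeds $2\omega s_r$ with probability at most $2T^{-4}$.
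- By a union bound over signs, the average absolute sampling error exceeds $3s_r$ with probability at most $2^Ne^{-9N\lambda}\le T^{-8}$.
- Given the samples, the rounding errors are independent and centered, and each lies in an interval of length $s_r$. Their average exceeds $2\omega s_r$ in absolute value with probability zero if $\omega=1$, and at most $2T^{-8}$ otherwise.

There are at most $T$ arms and $T$ epochs. So with probability $1-O(T^{-2})$, every active arm in every epoch satisfies

$$\Big|\frac1N\sum_je^r_{i,j}\Big|\le4\omega s_r,\qquad\frac1N\sum_j|e^r_{i,j}|\le4s_r.\tag{6}$$

**Bound the regret.** Under (6), no optimal arm is removed, and every survivor of epoch $r$ has $\Delta_i\le16\omega s_r$. Since $\lambda\le1+L/N$ and $\lambda\omega^2\le2L/N$, each agent pulls a suboptimal arm $i$ at most $1+O(4^bL/(N\Delta_i^2))$ times in step 1. The waiting slots cost at most $2h(1+\sum_r16s_r)=O(h)$. Failure of (6) adds $O(1/T)$. This gives the first regret bound, and Cauchy–Schwarz gives the second.

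**Bound the bits.** In epoch 0, $|k_{i,j}|\le1$. In a later epoch with reference arm $a$,

$$s_rk_{i,j}=e^r_{i,j}-e^{r-1}_{i,j}+e^{r-1}_{a,j}.$$

So (6) gives $\sum_j|k_{i,j}|\le10\cdot2^bN$.

Let $u_j$ be the average of $2^{-b}|k_{i,l}|$ over $l\in\mathcal T_j$. The maximal subtrees with $u_j>t$ are disjoint and contain every such $j$. Thus $\#\{j:u_j>t\}\le10N/t$, and

$$\sum_j\ln(1+u_j)\le N\int_0^\infty\frac{\min\{1,10/t\}}{1+t}\,dt=O(N).$$

By (2), an epoch costs at most $(|\mathcal S|-1)(N-1)(b+\Gamma+O(1))$ bits, including the decisions. Here $|\mathcal S|-1$ is the number of active suboptimal arms. Since $\omega/\Delta_i\le\sqrt2/\rho(\Delta_i)$, the number of epochs containing arm $i$ is at most

$$2+\frac{[\log_2(16\omega/\Delta_i)]_+}b\le7+\frac{\Phi(\Delta_i)}{(N-1)b}.$$

This proves the bound in (i) on the event (6).

Always, $|q_{i,j}|\le2$ and $|k_{i,j}|\le6/s_r$. An epoch that finishes sampling has $s_r^{-2}\le T$, and at most $T$ arm–epoch pairs finish sampling. Hence $C(T)=O(TN(b+\Gamma+L))$ surely. Failure of (6) contributes $O(N(b+\Gamma+L)/T)$ in expectation, which proves (i).

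**Screening.** Apply Hoeffding's inequality to the average of all $N$ bits, and then to the sample given those bits. With probability $1-O(T^{-2})$, every sample average in every round $l$ is within

$$\sqrt{2L/N}+\sqrt{2L/m_l}\le3\cdot2^{-l}$$

of its global mean. On this event the optimal arms survive, and the survivors of round $l$ have gap at most $12\cdot2^{-l}$. Screening therefore adds $\sum_i\Delta_i+O(1)$ regret, and $O(\min\{N,L/\Delta_i^2\})$ bits per suboptimal arm.

For $\Delta\le1$ we have $\rho(\Delta)^2\le2\max\{1,N\Delta^2/L\}$, and so

$$\Phi(\Delta)\ge\tfrac18\min\{N,L/\Delta^2\}.\tag{7}$$

This covers the screening cost. A suboptimal arm that survives screening has $\Delta_i^2=O(L/N)$, so (7) also absorbs its additive $O(N)$ cost in (i). Screening never uses more than $O(NK)$ bits. The failure events thus contribute $O(NL/T)=O(\min\{N,L\})$, which (7) absorbs as well. ∎

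### C.3 Proof of Theorem 2

Let $m=\min\{N,\lfloor L/30\rfloor\}$. Then $e^{3m}\le\tau^{-4}$, and $N/m\le32(1+N/L)$ because $L>600$.

Let $\pi_y$ be the law of $\boldsymbol\mu_i$ under $Q$, given $Y=y$ and $G$. It is a product measure by Lemma 3. Apply Lemma 1 with $a=\frac12-3\gamma_i$ and $s=4\gamma_i$. Let $\hat{\boldsymbol\mu}_i(y)$ be the first valid point in a fixed enumeration of $\mathbb Q^N$, or $0$ if $\pi_y$ is undefined. The radius is $24\gamma_i\sqrt{N/m}\le140\rho(\gamma_i)$.

Let $A$ be the event that the estimator's average error exceeds $140\rho(\gamma_i)$. Lemma 1, Cauchy–Schwarz and (3) give

$$\mathbb P_Q(A\cap G\cap E_i)\le\mathbb E_Q\Big[\mathbf 1_G\sqrt{\tau^{-4}\,\pi_Y(\bar x\ge\tfrac12+\gamma_i)}\Big]\le\sqrt{\tau^{-4}\,\mathbb P_Q(G,\ \mu_i\ge\tfrac12+\gamma_i)}\le\tau^4.$$

By (3) and (4), $\mathbb P_\nu(A)\le\tau^3+\tau^{12}\le\tau^2=T^{-1/20}$. ∎

### C.4 Proof of Theorem 3

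**Part (i).** Fix $i$ and write $\rho=\rho(\gamma_i)$. We bound the $\nu$-probability that $\boldsymbol\mu_i$ lies in a fixed $\ell_1$ ball of radius $140N\rho$.

Under $Q$, the first $N-1$ coordinates have density $2^{N-1}$. They lie in the projected ball with probability at most

$$\frac{(560N\rho)^{N-1}}{(N-1)!}\le(560e\rho)^{N-1}.$$

Given those coordinates, $E_i$ has probability at most $4N\gamma_i$. Divide by $Q(E_i)\ge4\gamma_i$ and use $N\le2^{N-1}$. The ball then has $\nu$-probability at most $(2^{12}\rho)^{N-1}$.

Suppose $\rho\le2^{-12}$. The event in Theorem 2 has probability at least $1-\tau^2$ under the joint law of $(\boldsymbol\mu_i,Y)$. It has probability at most $(2^{12}\rho)^{N-1}$ under the product of the marginals. Data processing gives, in bits,

$$I_\nu(\boldsymbol\mu_i;Y)\ge(1-\tau^2)(N-1)\big(\log_2(1/\rho)-12\big)-1\ge(1-\tau^2)\Phi(\gamma_i)-14(N-1).$$

If $\rho>2^{-12}$, the last expression is negative, so it is still a lower bound. The rows are independent of each other and of $U$. Hence

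$$\sum_iI_\nu(\boldsymbol\mu_i;Y)\le I_\nu\big((\boldsymbol\mu_i)_i;Y\big)\le H_\nu(Y\mid U),$$

and (1) proves (i).

For the other parts, define

$$V_{i,j}=4(\mu_{i,j}-\tfrac12+2\gamma_i),\qquad M_{i,j}=\mathbb E_Q[V_{i,j}\mid Z],\qquad\theta_i=48\max\{\gamma_i,\sqrt{L/N}\}.$$

Under $Q$, each $V_{i,j}$ is uniform on $[-1,1]$.

**Lemma 5.** *Under Assumption 1, if the algorithm is admissible and $\theta_i\le\frac12$, then*

$$\mathbb P_Q\Big(G,\ \sum_jM_{i,j}^2<\frac{L}{10\theta_i^2}\Big)\le2\tau^2.$$

*Proof.* Let $Q^\pm$ have density $\prod_j(1\pm\theta_iV_{i,j})$ with respect to $Q$, and put $t=\theta_i/48$. Under $Q^+$, the $\mu_{i,j}$ are independent with mean $\frac12-2\gamma_i+4t\ge\frac12+\gamma_i+t$. Hoeffding's inequality and (3) give

$$\mathbb P_{Q^+}(G)\le e^{-8Nt^2}+\tau^{12}/2\le\tau^{12}.$$

By Lemma 3, the likelihood ratio of $Z$ under $Q^\pm$ relative to $Q$ is $\Lambda^\pm=\prod_j(1\pm\theta_iM_{i,j})$. Thus $\mathbb E_Q[\Lambda^+\mathbf 1_G]\le\tau^{12}$ and $\mathbb E_Q\Lambda^-=1$. Outside an event of probability at most $2\tau^2$, Markov's inequality gives $\Lambda^+\mathbf 1_G\le\tau^{10}$ and $\Lambda^-\le\tau^{-2}$. On $G$ we then have

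$$\exp\Big(-2\theta_i^2\sum_jM_{i,j}^2\Big)\le\prod_j(1-\theta_i^2M_{i,j}^2)=\Lambda^+\Lambda^-\le\tau^8=e^{-L/5}.\qquad∎$$

**Part (ii).** Let $\mathcal C=\{i\ge2:\rho(\gamma_i)>2^{-16}\}$. Every other suboptimal arm has $\Phi(\gamma_i)\ge16(N-1)$. So (i) gives $\mathbb E_\nu[C(T)]\ge\frac1{10}\sum_{i\notin\mathcal C}\Phi(\gamma_i)$. It remains to prove a similar bound for $\mathcal C$, which we may assume is nonempty.

For $i\in\mathcal C$, the bound $\gamma_i\le2^{-23}$ forces $1+N/L>2^{14}$. Hence $\theta_i\le\frac12$. By Lemma 5, (3) and (4),

$$\mathbb P_\nu\Big(\sum_jM_{i,j}^2\ge\frac L{10\theta_i^2}\Big)\ge1-2\tau-\tau^{12}\ge\frac45.$$

Let $q(Z)$ be the probability of the realized $Z$ under $Q$, given $U$. Let $Q_Z$ be the posterior. Its density with respect to $Q$ is at most $1/q(Z)$. Since $Q$ is a product measure, superadditivity of relative entropy and Pinsker's inequality give

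$$\ln\frac1{q(Z)}\ge\mathrm{KL}(Q_Z\|Q)\ge\frac12\sum_{i\ge2}\sum_jM_{i,j}^2.$$

By (4), the corresponding probability under $\nu$ is at most $q(Z)/\tau$. Also $Z$ adds only one bit to $Y$. Using (1),

$$\sum_{i\in\mathcal C}\frac L{25\theta_i^2}\le\mathbb E_\nu\ln\frac1{q(Z)}\le\big(\mathbb E_\nu[C(T)]+1\big)\ln2+\frac L{40}.$$

The left side is at least $4L/25$, which exceeds $2(\ln2+L/40)$. Therefore

$$\mathbb E_\nu[C(T)]=\Omega\Big(\sum_{i\in\mathcal C}\min\{N,L/\gamma_i^2\}\Big).$$

Finally, $\Phi(\gamma_i)\le L/\gamma_i^2$ always, and $\Phi(\gamma_i)\le17N$ for $i\in\mathcal C$. This proves (ii).

**Part (iii).** Drop the arm index. Here $\theta=48\gamma$ and $Q(E_2^c)\le2e^{-8N\gamma^2}\le2T^{-8}$. Lemma 5 and (3) give $\mathbb E_Q\sum_jM_j^2\ge L/(20\theta^2)$.

Fix $j\ne1$. Resample agent $j$'s means, rewards and private randomness, keep everything else fixed, and call the new outcome $Z'$. It is independent of the original $V_j$. If $j$ is silent throughout both runs, then $Z=Z'$. Hence

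$$\mathbb E_QM_j^2\le\mathbb E_Q|M_j|=\mathbb E\big[V_j\big(\operatorname{sgn}M_j(Z)-\operatorname{sgn}M_j(Z')\big)\big]\le4\,\mathbb P_Q(j\text{ speaks}).$$

So the expected number of speakers under $Q$ is at least $\frac14(L/(20\theta^2)-1)$. Passing to $\nu$ loses at most $NQ(E_2^c)\le2\gamma^{-2}e^{-7N\gamma^2}\le1$. ∎

### C.5 Proof of Corollary 1

Use the star or the tree of Lemma 2, so that $\Gamma=O(1)$ and $h\le4D$. For fixed $b$ and large $T$, Theorem 1 shows that TreeRef-SE is admissible. Since $\Phi$ is decreasing, $\Phi(\Delta_i)\le\Phi(\gamma_i)$ on $\mathcal I(\gamma)$.

Part (i) follows from Theorems 1(ii) and 3(ii). Part (ii) follows from Theorems 1(i) and 3(ii), because (7) gives $\Phi(\gamma_i)\ge N/8$. In part (iii), $\min_i\Phi(\gamma_i)/N\to\infty$, and Assumption 1 forces $T\to\infty$. By Theorems 3(i) and 1(i), every limit point of $C^\star/\sum_i\Phi(\gamma_i)$ lies in $[1,1+O(1/b)]$. This holds for every fixed $b$. ∎

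### C.6 Proof of Theorem 4

Note that $N\Delta^2\to\infty$, $N/L\to\infty$ and $N=T^{o(1)}$.

**Part (i).** Fix $v>v^\star$. Choose $\epsilon\in(0,1)$ with $(1+\epsilon)(1+2\epsilon)^2/v<1/v^\star$.

On an instance of gap at least $\epsilon\Delta$, agent 1 pulls the worse arm at least $T/2$ times with probability at most $2B_T/(T\epsilon^2\Delta^2)=T^{-1+o(1)}$. Since $\mathrm{Var}\,\mu_2=\sigma^2/N=o(\Delta^2)$, it follows that $\mathbb P(G)\to1$.

Let $A=\{\mu_2\ge a+(1+\epsilon)\Delta\}$. The same error bound and Bernstein's inequality give

$$\mathbb P(G\cap A)\le T^{-1+o(1)}\exp\Big(-(1-o(1))\frac{N\Delta^2}{2\sigma^2}\Big)=\exp\Big(-(1-o(1))\frac{N\Delta^2}{2v^\star}\Big).\tag{8}$$

Let $s^2(Z)=\sum_j\mathrm{Var}(\mu_{2,j}\mid Z)$, and consider the $Z$-measurable event

$$\mathcal B=G\cap\{\mathbb E[\mu_2\mid Z]\ge a-\epsilon\Delta\}\cap\{s^2(Z)\ge Nv\}.$$

Given $Z$, the $\mu_{2,j}$ are independent by Lemma 3. Take $x=(1+2\epsilon)N\Delta/s$. Uniformly on $\mathcal B$, we have $x\ge\sqrt N\Delta\to\infty$ and $x/s\le3\Delta/v\to0$. For large $T$, Lemma 4 therefore gives

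$$\mathbb P(G\cap A)\ge\mathbb P(\mathcal B)\exp\Big(-(1+\epsilon)(1+2\epsilon)^2\frac{N\Delta^2}{2v}\Big).$$

Comparison with (8) shows that $\mathbb P(\mathcal B)\to0$. The variable $\mathbb E[\mu_2\mid Z]$ has mean $a$ and variance $o(\Delta^2)$, so the first two events defining $\mathcal B$ have probability tending to one. Hence $\mathbb P(s^2(Z)\ge Nv)\to0$. Since $s^2(Z)\le N$, we get $\limsup\mathbb E[s^2(Z)]/N\le v$.

The estimator $y\mapsto\mathbb E[\mu_{2,j}\mid Y=y,G]$, set to $0$ where undefined, depends only on the transcript. It agrees with $\mathbb E[\mu_{2,j}\mid Z]$ on $G$. So $\mathrm{mmse}\le\mathbb E[s^2(Z)]/N+\mathbb P(G^c)$. Let $v\downarrow v^\star$.

**Part (ii).** Choose $f\in(0,1)$ with $f/(1-f)>\kappa\sigma^2$ and $(1-f)\sigma^2\ge v$. This is possible because $v<\sigma^2/(1+\kappa\sigma^2)$. Then choose $\epsilon\in(0,1)$ and an integer $k$ with

$$\chi:=\frac{(1-\epsilon)^2f}{\kappa(1-f)(\sigma^2+3\epsilon)}>1,\qquad k\ge\frac1{\epsilon(1-f)}.$$

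Every agent pulls both arms $k$ times and computes the empirical estimate $\hat d_j$ of $d_j=\mu_{1,j}-\mu_{2,j}$. Given the instance, its variance is at most $1/(2k)$. Shared randomness supplies independent Bernoulli$(f)$ variables $J_j$. The agents with $J_j=1$ broadcast $\hat d_j$ using a fixed-length code. For non-Bernoulli rewards, they first round each reward to a bit without bias. If

$$\sum_jJ_j\hat d_j\ge(1-\epsilon)fN\Delta\quad\text{and}\quad\sum_jJ_j\hat d_j^2\le fN(\sigma^2+\epsilon),\tag{9}$$

everyone commits to arm 1 and communication ends. Otherwise they run Algorithm 1 with $b=1$ on a star.

*Regret.* Fix an instance in which arm 2 is better, and let $e_j=\mathbb E\hat d_j^2$. If $\sum_je_j>N(\sigma^2+2\epsilon)$, the second test in (9) passes with probability at most $e^{-2f^2\epsilon^2N}$. This is at most $1/T$ for large $T$. Otherwise,

$$\sum_j\mathrm{Var}(J_j\hat d_j)=\sum_j(fe_j-f^2d_j^2)\le f(1-f)\sum_je_j+\frac{f^2N}{2k}\le f(1-f)N(\sigma^2+3\epsilon).$$

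The first sum in (9) has negative mean. By Bernstein's inequality, the first test passes with probability at most $T^{-\chi+o(1)}\le1/T$, uniformly in the instance. So the test adds at most $2k+2$ to the regret bound of Theorem 1.

*Disclosure.* Under the prior, $\mathbb E\hat d_j=\Delta$ and $\mathbb E\hat d_j^2\le\sigma^2+\Delta^2+\epsilon/2$. Both sums in (9) have variance at most $N$. By Chebyshev's inequality, (9) holds with probability $1-o(1)$.

Let $Y_0$ consist of $U$ and the initial reports. Then $Y=Y_0$ with probability $1-o(1)$. Given $Y_0$, the means of the unselected agents keep their prior law. All errors are bounded by one, so $\mathrm{mmse}\ge(1-f)\sigma^2-o(1)\ge v-o(1)$. ∎

## D Appendix / Limitations

- The $\Phi$ lower bound is for scheduled algorithms. For arbitrary algorithms we prove Theorems 2, 3(iii) and 4(i).
- Assumption 1 restricts the gaps and the number of arms, and its constants make the finite-time bounds relevant only at very large horizons.
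- The lower bounds hold on all graphs, but we claim tightness only as in Corollary 1. On paths and rings, $\Gamma$ has order $\log N$.
- The observer sees all messages and shared randomness and is computationally unbounded. The disclosure results therefore do not rule out secure aggregation based on secret keys, private channels or computational assumptions.
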